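# Log-Concave Noise Is Exactly Optimal for Randomized Smoothing Certified at All Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothing-based defense must choose its noise, and existing optimality results mostly concern particular norms or hold only approximately. We consider mechanisms on ℝ^d whose guarantee holds at all radii, in the sense of D_∞ robustness, D_MR robustness, or a quantile certificate such as that of Cohen et al. For every attack norm, we prove that any such mechanism with bounded expected error can be replaced by additive *log-concave* noise. The guarantee is unchanged, and no nonnegative convex measure of worst-case expected error increases. The reason is a general inequality: every integrable random vector with an integrable score can be replaced by a log-concave one so that both the vector and its score decrease in convex order. For ℓ_2 attacks and the certificate of Cohen et al., we also show that Gaussian noise has exactly the least expected norm if and only if that norm embeds isometrically in L_1. In every other norm it is strictly suboptimal, but only by a universal factor.

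## 1 Introduction

Randomized smoothing certifies a classifier by randomizing its input (Lecuyer et al., 2019; Cohen et al., 2019). The noise also damages the input, so one wants the least noise that yields a given certificate. Anonymous (2019) formulated this problem with two notions taken from differential privacy, D_∞ and D_MR robustness, and measured noise by its expected ℓ_∞ norm. That paper placed Gaussian noise within a factor O(√log d) of the D_MR optimum for ℓ_2 and ℓ_∞ attacks. It also found an exponential mechanism of optimal order for D_∞ robustness against ℓ_∞ attacks.

Two questions remain. What does an optimal mechanism look like for an arbitrary attack norm and an arbitrary measure of noise? When is the Gaussian actually the best choice? The first question has no obvious answer, since at a single radius optimal noise can have an irregular shape even in one dimension (Geng & Viswanath, 2016).

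A smoothed classifier, however, chooses its radius after seeing the class probabilities, so it uses a guarantee at all radii. We show that this requirement lets the optimum be taken log-concave.

| Attack norm | Guarantee, at all radii | Noise measure | Result |
|---|---|---|---|
| any | D_∞, D_MR or quantile | all convex costs at once | log-concave noise loses nothing |
| any | D_∞ | any norm | a generalized exponential mechanism is optimal |
| any | D_MR | any norm | a Gaussian is within O(√log d) |
| ℓ_2 | D_MR or Gaussian quantile | any norm | the Gaussian is within O(1) |
| ℓ_2 | Gaussian quantile | a norm N | the Gaussian is optimal iff N embeds in L_1 |

Table 1: Summary of results.

Our contributions are three-fold:

1. We prove a log-concave replacement theorem that improves a random vector and its score simultaneously (Theorem 4).
2. We deduce that additive log-concave noise is exactly optimal for the guarantees in Table 1, even among input-dependent mechanisms (Theorem 6).
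3. We identify the norms in which Gaussian noise is exactly optimal for its own certificate (Theorem 12), and bound its loss in all others (Corollary 11).

## 2 Related Work

Three lines of work are closest to ours. The first compares noise distributions. Yang et al. (2020) derive certificates from the score by their differential method, and show that Wulff crystals are optimal among uniform distributions on convex sets of given volume. Hardt & Talwar (2010) and Nikolov & Tang (2024) prove approximate optimality of K-norm and Gaussian mechanisms. Wei et al. (2026) prove asymptotic optimality of the Gaussian for squared error. In one dimension, Awan & Dong (2022) relate log-concave noise to infinitely divisible trade-off functions, which correspond to our quantile certificates.

The second line proves convexity of the minimizer of one given functional. Examples are ground states (Brascamp & Lieb, 1976) and Cheeger sets (Alter & Caselles, 2009), where the score is penalized by its squared length and its length respectively. Theorem 4 gives one distribution that works for all convex penalties on both the vector and its score. Its proof uses the concavity maximum principle of Korevaar (1983).

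The third line concerns convex order. Hargé (2004) and van Handel (2025) bound random vectors above by Gaussians. Brazitikos (2026) starts from an isotropic log-concave vector and constructs a minorant with bounded Fisher information. We assume no log-concavity and control the whole law of the score.

## 3 Robustness at All Radii

Throughout, ‖·‖ is the attack norm, ‖·‖_* is its dual, |·| is the Euclidean norm, and G is a standard Gaussian vector. A density is log-concave if it equals e^{−V} for a convex V: ℝ^d → (−∞,∞].

**Definition 1 (Mechanism and Cost).** A mechanism 𝒜 is a Markov kernel from ℝ^d to ℝ^d. A *convex cost* is a lower semicontinuous convex f: ℝ^d → [0,∞], and

cost_f(𝒜) = sup_x E f(𝒜(x) − x).

We identify a noise Z with the mechanism x ↦ x + Z.

Convex costs include the expected ℓ_∞ norm, the mean squared error, and confinement to a closed convex set. Let D_α be the Rényi divergence and D_MR = sup_{α>1} D_α/α.

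**Definition 2 (Robustness at All Radii).** Each condition below is required for all x, x′, with r = ‖x − x′‖.

(a) 𝒜 is *D_∞-robust* if D_∞(𝒜(x′) ‖ 𝒜(x)) ≤ r.

(b) 𝒜 is *D_MR-robust* if D_MR(𝒜(x′) ‖ 𝒜(x)) ≤ r²/2.

(c) Let F be the distribution function of an even log-concave density on ℝ. Let T_r(u) = F(F^{-1}(u) + r), extended continuously to [0,1]. Then 𝒜 is *F-robust* if P(𝒜(x′) ∈ B) ≤ T_r(P(𝒜(x) ∈ B)) for every Borel set B.

The noise level is absorbed in the attack norm. Conditions (a) and (b) are the guarantees that Anonymous (2019) proves for the exponential and Gaussian mechanisms. Condition (c) is the quantile certificate: it certifies the radius (F^{-1}(p_a) − F^{-1}(p_b))/2, where p_a and p_b are the two largest class probabilities. The standard normal distribution function F = Φ gives the certificate of Cohen et al. (2019).

**Definition 3 (Score and Convex Order).** An integrable vector S = s(Z) is the *score* of Z if

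E ∇φ(Z) = E[φ(Z) S]  (1)

for all bounded C¹ functions φ with bounded gradient. Equivalently, Z has a density p ∈ W^{1,1} and s = −∇log p. For integrable vectors, X ≤_cx Y means that E f(X) ≤ E f(Y) for all convex f: ℝ^d → ℝ.

**Theorem 4 (Log-Concave Replacement).** *Let Z be an integrable random vector with score S. There is a vector Z′ with a log-concave density and a score S′ such that*

*Z′ ≤_cx Z and S′ ≤_cx S.*

The two conclusions compete, since shrinking a vector enlarges its score. The first controls the cost, and the next lemma shows that the second controls robustness.

**Lemma 5 (Score Criteria).** *A noise Z with score S satisfies the corresponding part of Definition 2 if, for all v:*

*(a) ⟨S,v⟩ ≤ ‖v‖ almost surely;*

*(b) E exp⟨S,v⟩ ≤ exp(‖v‖²/2);*

*(c) min_c {cu + E(⟨S,v⟩ − c)_+} ≤ ‖v‖ F′(F^{-1}(u)) for all u ∈ (0,1).*

*The converses hold if Z has an independent summand ηG with η > 0. Each criterion passes from S to any S′ ≤_cx S.*

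**Theorem 6 (Optimality of Log-Concave Noise).** *Fix an attack norm and one notion from Definition 2. Let 𝒜 be robust in that sense, with sup_x E|𝒜(x) − x| < ∞. Then there is a noise Z\* with a log-concave density, robust in the same sense, such that*

*E f(Z\*) ≤ cost_f(𝒜) for every convex cost f.*

*If f tends to infinity at infinity and some robust mechanism has finite f-cost, then the least f-cost is attained by log-concave noise.*

All proofs are in Appendix B.

**Remark 7.** Theorem 6 fails for guarantees at a single radius. On ℝ, require only that D_∞ ≤ ε for shifts of length at most 1. For a log-concave density e^{−V}, convexity forces |V′| ≤ ε. Hence 1 = E[ZV′(Z)] ≤ εE|Z|. The staircase noise of Geng & Viswanath (2016) meets the same requirement with E|Z| = 1/(2 sinh(ε/2)) < 1/ε.

### 3.1 Certifying Robustness in an Arbitrary Norm

For D_∞ robustness, log-concavity determines the form of an optimum.

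**Corollary 8.** *For every attack norm and every norm N, the least N-cost of a D_∞-robust mechanism is attained by noise with density e^{−V}, where*

*V(z) = sup_{‖y‖_\*=1} (⟨z,y⟩ − a(y))*

*for some function a with values in (−∞,∞].*

A constant a gives the usual exponential mechanism. For D_MR robustness, the √log d bound of Anonymous (2019) extends to all pairs of norms. Below, C denotes a universal constant.

**Corollary 9.** *Fix any attack norm, and let 𝒜 be D_MR-robust with sup_x E|𝒜(x) − x| < ∞. There is a D_MR-robust Gaussian noise W such that E N(W) ≤ C√log(d+1) · cost_N(𝒜) for every norm N.*

### 3.2 Certifying ℓ_2-normed Robustness

Now let the attack norm be Euclidean. If the score is dominated by a Gaussian, the replacement in Theorem 4 can be named.

**Theorem 10.** *If Z is integrable and has a score S ≤_cx G, then G ≤_cx Z − EZ.*

Together with the subgaussian comparison theorem, this removes the logarithmic factor.

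**Corollary 11.** *If 𝒜 is D_MR-robust or Φ-robust against ℓ_2 attacks, then E N(G) ≤ C · cost_N(𝒜) for every norm N.*

Whether the factor can be 1 depends on N. A norm *embeds in L_1* if N(z) = ∫|⟨z,θ⟩| dm(θ) for a finite positive measure m on the sphere.

**Theorem 12 (Exact Optimality of the Gaussian).** *The noise G minimizes cost_N among mechanisms that are Φ-robust against ℓ_2 attacks if and only if N embeds in L_1.*

Thus the Gaussian is exactly optimal for the expected ℓ_p norm when 1 ≤ p ≤ 2. For p > 2 and d ≥ 3, the ℓ_p norm does not embed in L_1 (Dor, 1976). In particular, for d ≥ 3 some log-concave noise has the full certificate of Cohen et al. and a strictly smaller expected ℓ_∞ norm than G.

## 4 Conclusion

For the guarantees of Definition 2, choosing a smoothing mechanism on ℝ^d reduces without loss to choosing one convex potential. For its own ℓ_2 certificate, the Gaussian is within a constant of optimal in every norm, and exactly optimal in the norms that embed in L_1. These results concern the size of the noise, not the accuracy of a trained classifier. Computing the optimal potential efficiently remains open.

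## A Background

**Log-concave laws.** These laws are closed under weak limits and have moments of all orders. Such a law has a log-concave density unless it is supported on a hyperplane (Borell, 1974).

**Entropy.** An integrable Z with a score has finite differential entropy h(Z). The first moment bounds h(Z) above. The Sobolev embedding W^{1,1} ⊂ L^{d/(d−1)} bounds it below.

**Lemma 13.** *Let g: ℝ^d → [0,∞) be convex.*

*(i) E g(S) is a convex functional of the law of Z.*

*(ii) If Z_n → Z in law and the scores S_n are uniformly integrable, then Z has a score S, and E g(S) ≤ liminf E g(S_n).*

*Proof.* If (1) holds with an arbitrary integrable vector T in place of S, then S = E[T | Z], so E g(S) ≤ E g(T). For (i), let T be the score of the selected component of a mixture. For (ii), pass to a subsequence that attains the liminf and along which (Z_n,S_n) converges in law to some (Z,T). Uniform integrability carries (1) to the limit, and Fatou's lemma bounds E g(T). □

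**Robustness through test functions.** The function T_r is concave, because its derivative at F(z) is F′(z+r)/F′(z), which is nonincreasing. For a pair of laws (P,Q), the three bounds in Definition 2 are respectively equivalent to

Pφ ≤ e^r Qφ,

Pφ ≤ e^{(α−1)r²/2} (Qφ^β)^{1/β} for all α > 1, where β = α/(α−1),  (2)

Pφ ≤ T_r(Qφ).

Here φ ranges over C¹ functions with bounded gradient and values in a compact subinterval of (0,1). The equivalences follow from Hölder duality, the layer-cake formula with Jensen's inequality, and approximation in L¹(P+Q). Each right side is concave and weakly continuous in Q. Hence each bound survives mixtures, weak limits, and common translations of the pair.

**Convex test functions.** Let ℱ consist of the smooth functions f with everywhere positive definite Hessian, bounded derivatives of every positive order, and f(z) ≥ c|z| for some c > 0.

Take φ = max(0,ℓ_1,…,ℓ_m), where the ℓ_i are affine with rational coefficients. Convolve φ with an even mollifier of radius 1/k and add √(1+|z|²)/k. This gives f ∈ ℱ with

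φ ≤ f ≤ φ + C_φ(1+|z|)/k.  (3)

Enumerate all these functions as f_1, f_2, …. Testing against the rational functions φ suffices to establish convex order. Indeed, continuity extends the inequality to real coefficients. Adding constants and taking monotone limits then extends it to all convex functions.

**Approximate maxima.** If u ∈ C²(ℝ^m) is bounded above, there is a sequence of points along which

u → sup u, ∇u → 0, ∇²u ⪯ o(1)I.  (4)

To obtain it, maximize u − ε√(1+|z|²) and let ε → 0.

## B Omitted Proofs

We first solve the problem for one penalty f on the noise and one penalty g on the score. For g ∈ ℱ, put A = ∇²g and b(y) = ⟨y,∇g(y)⟩ − g(y).

**Lemma 14.** *For f, g ∈ ℱ there is a smooth convex V on ℝ^d satisfying*

*V = f + div(∇g(∇V)) − b(∇V).*  (5)

*Moreover, V − f and ∇²V are bounded, and |∇V| ≤ Lip(f).*

*Proof.* **Existence.** We use the method of continuity in the Hölder spaces of bounded functions on ℝ^d. For t ∈ [0,1], write V = tf + w and seek w ∈ C_b^{2,1/2} with

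w − tr(A(∇V)∇²V) + b(∇V) = 0.  (6)

At t = 0 the constant w = −b(0) is a solution. At t = 1, equation (6) is (5). Solutions are smooth by interior elliptic regularity.

The left side of (6) is a C¹ map of (t,w) into C_b^{0,1/2}. Its derivative in w has the form

u ↦ u − tr(A(∇V)∇²u) + ⟨B,∇u⟩.

The coefficients are bounded and Hölder, and the operator is uniformly elliptic because ∇V is bounded. Such an operator is an isomorphism from C_b^{2,1/2} onto C_b^{0,1/2} (Krylov, 1996, Chapter 4). By the implicit function theorem, the set of solvable t is open.

For closedness we bound solutions independently of t. For a unit vector e, the bounded function u = ∂_eV satisfies

u − div(A(∇V)∇u) + ⟨∇b(∇V),∇u⟩ = t∂_e f.  (7)

Applying (4) to ±u gives |∇V| ≤ Lip(f). So the ellipticity constants of A(∇V), and the sizes of b(∇V) and ∇b(∇V), are controlled independently of t. Now rewrite (6) as

w − tr(A(∇V)∇²w) = t·tr(A(∇V)∇²f) − b(∇V).  (8)

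Applying (4) to ±w bounds sup|w| uniformly.

The De Giorgi–Nash estimate for (7) on unit balls gives a uniform Hölder bound on ∇V, with some positive exponent (Gilbarg & Trudinger, 2001, Theorem 8.24). The interior Schauder estimate for (8) then bounds ∇²w (ibid., Theorem 6.2). The coefficients and right side of (8) are now uniformly Lipschitz. A second use of the Schauder estimate bounds w in C_b^{2,1/2}. By Arzelà–Ascoli, the set of solvable t is closed, so it contains 1.

**Convexity.** Let z = (x+y)/2 and Ψ(x,y) = 2V(z) − V(x) − V(y). This function is bounded above, because f is convex and V − f is bounded. Take a sequence as in (4). The gradient condition gives

∇V(x) − ∇V(z) → 0 and ∇V(y) − ∇V(z) → 0.

The Hessian condition in the directions (e,e) gives

M := 2∇²V(z) − ∇²V(x) − ∇²V(y) ⪯ o(1)I.

Evaluate (5) at the three points. Since ∇V and ∇²V are bounded,

Ψ = [2f(z) − f(x) − f(y)] + tr(A(∇V(z))M) + o(1) ≤ o(1).

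Hence sup Ψ ≤ 0, and V is convex. □

**Lemma 15.** *Let V be as in Lemma 14, and let Z_V have density proportional to e^{−V}. For an integrable X with score T, put J(X) = E f(X) + E g(T) − h(X). Then*

*J(X) ≥ J(Z_V) + KL(X ‖ Z_V).*

*Proof.* The function e^{−V} is integrable because V − f is bounded. The field ξ = ∇g(∇V) is bounded and has bounded derivative. Convexity of g gives

g(T) ≥ ⟨ξ(X),T⟩ − b(∇V(X)).

By (1), E⟨ξ(X),T⟩ = E div ξ(X). Thus (5) yields E f(X) + E g(T) ≥ E V(X). Equality holds for Z_V, whose score is ∇V(Z_V). Finally,

E V(X) − h(X) = KL(X ‖ Z_V) − log ∫e^{−V}. □

**Proof of Theorem 4.** *Step 1: finitely many constraints.* Fix n. For an integrable X with score T, let C_1(X),…,C_{2n}(X) be the nonnegative numbers E f_i(X) and E f_i(T), i ≤ n. For λ ∈ (0,∞)^{2n}, define

J_λ(X) = Σ_j λ_jC_j(X) − h(X), D(λ) = inf_X J_λ(X).

The class ℱ is closed under positive combinations. So Lemma 15 provides a log-concave minimizer Z_λ. The function D is finite, nondecreasing and concave, and hence continuous.

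Put c_j = C_j(Z) + 1/n. Taking X = Z shows that

D(λ) − Σ_j λ_jc_j ≤ −h(Z) − (1/n)Σ_j λ_j.

The left side therefore attains its maximum over [1,∞)^{2n} at some λ. We claim that C_j(Z_λ) ≤ c_j for every j.

Let λ^t = λ + te_j with 0 < t ≤ 1. We have D(λ) ≤ J_λ(Z_{λ^t}) = D(λ^t) − tC_j(Z_{λ^t}). Maximality gives D(λ^t) − D(λ) ≤ tc_j. Hence

C_j(Z_{λ^t}) ≤ c_j.

Lemma 15 and the monotonicity of D also give

KL(Z_λ ‖ Z_{λ^t}) ≤ J_{λ^t}(Z_λ) − D(λ^t) ≤ tC_j(Z_λ).

By Pinsker's inequality, Z_{λ^t} → Z_λ in law as t → 0. Their scores are uniformly bounded by Lemma 14. The claim follows from Fatou's lemma for a constraint on the vector, and from Lemma 13(ii) for a constraint on the score.

*Step 2: all constraints.* Call the resulting vector Z_n and its score S_n. By (3), every rational φ = max(0,ℓ_1,…,ℓ_m) satisfies

limsup E φ(Z_n) ≤ E φ(Z), limsup E φ(S_n) ≤ E φ(S).

Taking φ(z) = (‖z‖_∞ − R)_+ with large rational R shows that (Z_n) is tight and (S_n) is uniformly integrable. Let Z′ be a subsequential limit. It is log-concave, and by Lemma 13(ii) it has a score S′ and hence a density. Fatou's lemma and Lemma 13(ii) give E φ(Z′) ≤ E φ(Z) and E φ(S′) ≤ E φ(S) for all these φ. This proves both comparisons. □

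**Proof of Lemma 5.** Criterion (a) says that E(⟨S,v⟩ − ‖v‖)_+ = 0. So all three criteria are monotone in convex order.

*Sufficiency.* Take φ as in (2) and put u(t) = E φ(Z+tv). By (1),

u′(t) = E[φ(Z+tv)⟨S,v⟩].

Under (a), u′ ≤ ‖v‖u. Under (c), we use u′ ≤ cu + E(⟨S,v⟩ − c)_+ for every c to get (F^{-1}(u))′ ≤ ‖v‖. Integrating gives the first and third bounds in (2).

For (b), we follow the usual derivation of Wang's Harnack inequality (see Baudoin & Bonnefont, 2012). Let a(t) decrease linearly from β to 1 on [0,1], so a′ = −1/(α−1). Put

R(t) = a^{-1} log E φ(Z+tv)^a, ψ = φ(Z+tv)^a / E φ(Z+tv)^a.

Then R′ = (a′/a²) E[ψ log ψ] + a^{-1} E[ψ⟨S,v⟩]. The Gibbs inequality and (b) give, for κ > 0,

κE[ψ⟨S,v⟩] ≤ E[ψ log ψ] + κ²‖v‖²/2.

With κ = a(α−1) the entropy terms cancel, leaving R′ ≤ (α−1)‖v‖²/2. Integrating gives the second bound in (2).

*Necessity.* With a Gaussian summand, the density p is smooth and positive. In case (a), log p is 1-Lipschitz in the attack norm. In case (b),

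E (p(Z − v/α)/p(Z))^α ≤ exp((α−1)‖v‖²/(2α)),

and we let α → ∞ using Fatou's lemma. In case (c), take a Borel φ with values in [0,1] and Eφ(Z) = u. Differentiating Eφ(Z+tv) ≤ T_{t‖v‖}(u) at t = 0 gives

E[φ(Z)⟨S,v⟩] ≤ ‖v‖F′(F^{-1}(u)).

By the Neyman–Pearson lemma, the supremum of the left side over φ is the minimum in (c). □

**Proof of Theorem 6.** We first make the noise additive by a standard averaging argument (compare Bhaskara et al., 2012). Let X_R be uniform on [−R,R]^d and set Z_R = 𝒜(X_R) − X_R. These laws are tight. Let Z be a weak limit along a sequence R → ∞. Fatou's lemma gives E f(Z) ≤ cost_f(𝒜) for every convex cost.

For fixed v, the pair of laws of 𝒜(X_R+v) − X_R and Z_R satisfies the relevant bound in (2) with r = ‖v‖. The first law is within o(1) of that of Z_R + v in total variation. Thus Z is robust, and so is Z + ηG with G independent.

The vector Z + ηG has a score. Theorem 4 and Lemma 5 give a robust log-concave Z^η ≤_cx Z + ηG. These laws are tight as η → 0. A subsequential limit Z\* is robust and log-concave. Robustness under small shifts rules out support on a hyperplane, so Z\* has a density.

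For a Lipschitz convex cost f,

E f(Z\*) ≤ liminf E f(Z + ηG) = E f(Z).

Every convex cost is an increasing limit of Lipschitz ones, which proves the first assertion.

For the second, such an f satisfies f(z) ≥ c|z| − c′ with c > 0. By the first assertion there is a minimizing sequence of log-concave noises. It is tight, and any weak limit is optimal. □

**Proof of Corollary 8.** Take an optimal density p = e^{−V} with V convex. Robustness makes V finite and 1-Lipschitz in the attack norm.

Suppose ‖∇V(z_0)‖_* < 1 at a point of differentiability. By convexity, all subgradients in some ball around z_0 have dual norm at most 1 − η, for some η > 0. The norm N is not constant on this ball. So there is a smooth φ supported in the ball with ∫φp = 0 and ∫Nφp < 0. For small τ > 0, the density p(1+τφ) still has a 1-Lipschitz logarithm and has smaller cost, a contradiction.

Thus ‖∇V‖_* = 1 wherever V is differentiable. A finite convex function is the supremum of its tangent planes at such points. The formula follows, with a the Legendre transform of V. □

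**Proof of Corollary 9.** We use the following result of Bizeul and Klartag, combined with the bound of Letwin (2026), as recorded in Brazitikos (2026, Section 1). If X is centered and log-concave with identity covariance, then E N(G) ≤ C√log(d+1) · E N(X) for every norm N.

Let Z\* be given by Theorem 6, and let Σ be its covariance. The score S of Z\* + ηG satisfies Lemma 5(b), so E⟨S,v⟩² ≤ ‖v‖². The Cramér–Rao inequality gives ⟨v,(Σ+η²I)^{-1}v⟩ ≤ ‖v‖². Letting η → 0 shows that W = Σ^{1/2}G is D_MR-robust. Apply the quoted result to Σ^{-1/2}(Z\* − EZ\*) and the norm N(Σ^{1/2}·). Then use E N(Z\* − EZ\*) ≤ 2E N(Z\*). □

In the remaining proofs, γ is the standard Gaussian density and L = Δ − ⟨x,∇⟩. The Ornstein–Uhlenbeck semigroup is

P_t f(x) = E f(e^{−t}x + √(1−e^{−2t}) G).

It satisfies ∇²P_t = e^{−2t}P_t∇² and ∇²L = (L−2)∇².

**Proof of Theorem 10.** By translation and Theorem 4, we may assume that Z is centered and log-concave. Then Z has all moments and S ∈ L². So (1) extends to functions that have polynomial growth together with their gradients. For f ∈ ℱ, define

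g(x) = ∫_0^∞ e^t [P_t f(x) − P_t f(0) − ⟨∇P_t f(0),x⟩] dt.

Its Hessian ∫_0^∞ e^{−t}P_t∇²f dt is bounded and positive semidefinite, and (1−L)∇²g = ∇²f. Hence Lg + g + f is an affine function ℓ. By convexity of g and (1),

E g(S) ≥ E[g(Z) + ⟨∇g(Z), S − Z⟩] = E(g + Lg)(Z) = ℓ(0) − E f(Z).

Also E g(S) ≤ E g(G) = ℓ(0) − E f(G), since E Lg(G) = 0. Thus E f(G) ≤ E f(Z) for all f ∈ ℱ, which suffices by (3). □

**Proof of Corollary 11.** A Φ-robust mechanism is D_MR-robust. Indeed, by Blackwell's theorem each pair of its outputs is a post-processing of (N(r,1), N(0,1)).

Let Z\* be given by Theorem 6. The score S of Z = Z\* + ηG is centered and satisfies E exp⟨S,v⟩ ≤ exp(|v|²/2). By van Handel (2025), who strengthened Talagrand's comparison theorem, every such vector satisfies S ≤_cx CG. The score of CZ is S/C, so Theorem 10 gives

C·E N(Z) ≥ E N(G + C·EZ) ≥ E N(G).

The last step uses the symmetry of G and the convexity of N. Let η → 0. □

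**Proof of Theorem 12.** By Theorem 6, it suffices to compare G with additive noises.

*Sufficiency.* Let Z be Φ-robust, θ a unit vector, and c a median of W = ⟨Z,θ⟩. Applying robustness to half-spaces shows that P(W ≥ c+t) and P(W ≤ c−t) are both at least Φ(−t), for t > 0. Hence E|W| ≥ E|W − c| ≥ E|⟨G,θ⟩|. Integrate over θ.

*Necessity.* Suppose G is optimal. Let ℛ be the cone of functions

g(y) = ∫ (|⟨y,θ⟩| − t)_+ dμ(θ,t),

where μ is a positive Radon measure on S^{d−1} × [0,∞). This cone contains |y|² and is invariant under dilations. Moreover,

μ(S^{d−1} × [0,T]) ≤ Σ_i g(√d (T+1)e_i).

For fixed y, the integrand is continuous and compactly supported. By vague compactness and convexity, a pointwise bounded sequence in ℛ therefore has a subsequence converging locally uniformly to a member of ℛ.

It suffices to prove N ∈ ℛ. Monotone convergence then gives N(y) = lim_{R→∞} N(Ry)/R = ∫|⟨y,θ⟩| dμ.

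*Step 1: a Lagrange multiplier in ℛ.* Put g_0(y) = |y|² and g_j(y) = (|⟨y,θ_j⟩| − t_j)_+, where (θ_j,t_j) is a dense sequence. Consider symmetric integrable noises Z with score S ∈ L². Let m_n ≤ E N(G) be the infimum of E N(Z) subject to E g_j(S) ≤ E g_j(G) for 0 ≤ j ≤ n.

By Lemma 13(ii), near-minimizers have a weak limit point satisfying all the constraints. Its score is symmetric, so ⟨S,θ⟩ ≤_cx ⟨G,θ⟩ for every θ. Criterion (c) of Lemma 5 holds for G, hence for S, and the limit is Φ-robust. Optimality of G now implies m_n → E N(G).

Each finite problem is convex by Lemma 13(i), and 2G is strictly feasible. Lagrange duality gives k_n ∈ ℛ such that all the noises under consideration satisfy

E N(Z) + E k_n(S) − E k_n(G) ≥ m_n.  (9)

Taking Z = aG with a > 1 gives

E[k_n(G) − k_n(G/a)] ≤ aE N(G) − m_n.  (10)

Since k_n(y/2) ≤ k_n(y)/2, the case a = 2 bounds E k_n(G). The k_n are nonnegative and convex, so they are pointwise bounded. Pass to a locally uniform limit g ∈ ℛ. Apply Fatou's lemma to (10), first as n → ∞ and then, after dividing by a − 1, as a ↓ 1. This gives

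E⟨G,∇g(G)⟩ ≤ E N(G).

Let χ_R(x) = χ(x/R) be a smooth radial cutoff. Since ⟨x,∇g⟩ ≥ 0, we have |⟨∇χ_R,∇g⟩| ≤ O(R^{-2})⟨x,∇g⟩. Integration by parts against χ_Rγ therefore yields

∫ γ d(Δg) < ∞.  (11)

*Step 2: the first variation.* Let φ ∈ C_c^∞ be even with ∫φγ = 0. For small |τ|, the density γ(1+τφ) has score x − τ∇φ/(1+τφ). It agrees with γ outside a compact set, so (9) passes to the limit for this density. The limiting inequality is an equality at τ = 0. Differentiating there gives

∫ [(N + g)φ − ⟨∇g,∇φ⟩] γ = 0.

For odd φ the same identity holds by symmetry. Thus Lg + g + N is constant as a distribution. For each direction e, the positive measure u = ∂_e²g consequently satisfies

(1 − L)u = ∂_e²N.  (12)

*Step 3: identifying g.* For ψ ∈ C_c^∞, put ρ = ∫_0^∞ e^{−t}P_tψ dt. This function is bounded, has bounded derivatives, and solves (1−L)ρ = ψ. Test (12) against χ_Rργ. The functions (1−L)(χ_Rρ) are uniformly bounded and converge pointwise to ψ. By (11) and dominated convergence,

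∫ ψγ du = ∫ ργ d(∂_e²N).

Since P_t is symmetric with respect to γ, this says that ∂_e²g = ∫_0^∞ e^t ∂_e²P_tN dt. Both g and N are even, and g(0) = 0. Integrating twice and substituting s = e^{−t} gives

g(x) = ∫_0^1 s^{-2} E[N(sx + √(1−s²) G) − N(√(1−s²) G)] ds.  (13)

The integral converges because, for s ≤ 1/2, Gaussian smoothing and evenness make the expectation O(s²|x|²).

*Step 4: recovering N.* Fix x and evaluate (13) at Rx, with R ≥ 2. The range s ≤ 1/R contributes O(R). On the remaining range, the triangle inequality shows that the expectation is sRN(x) + O(1). Therefore

g(Rx) = (R log R) N(x) + O(R).

So N is the pointwise limit of the functions g(R·)/(R log R) ∈ ℛ. Hence N ∈ ℛ, and N embeds in L_1. □
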